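\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A Short Proof of Local Stability for Linearization-Based
Quantized Control \\ Under DoS Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Kato, Cetinkaya, and Ishii on networked control under Denial-of-Service (DoS) attacks.
The plant is continuously differentiable and is Lipschitz in the state near the origin.
It is controlled by a gain that stabilizes the sampled linearization, through a zooming quantizer that has acknowledgements and a bound on the initial state.
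The theorem asserts local asymptotic stability when the data rate and the average frequency and duration of the attacks satisfy an explicit inequality.
We prove it under the same assumptions by one induction: the state stays in the quantization region, and this region stays in an ellipsoid whose radius is an explicit product.
A triangle inequality takes the place of the composite Lyapunov function, its decrease lemma, and the limiting argument of the original proof.
An exponential bound and an estimate of the region of attraction are read off from the same induction.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A feedback loop that is closed over a network depends on a channel which carries finitely many bits and which an adversary may block.
Such blocking is known as a \emph{Denial-of-Service (DoS) attack}.
It is especially harmful when the controller is designed from a linearized model, because the state may drift, while no packet arrives, to where that model is no longer accurate.

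A deterministic description of these attacks, which restricts only their average frequency and duration, is due to \cite{DePersis2015}, and it was applied to nonlinear plants in \cite{DePersis2016}.
The limit on the number of bits is commonly handled by zooming quantizers; see \cite{Brockett2000} for linear plants and \cite{Liberzon2003,Liberzon2005} for nonlinear ones.
The two constraints were combined for linear plants in \cite{Wakaiki2020} and \cite{Feng2018}.
The paper \cite{Shi2021} combines them for nonlinear plants, assuming a globally stabilizing feedback that is driven by a state estimate during the attacks.

The linearization-based design was analyzed by Kato, Cetinkaya, and Ishii \cite{Kato2022}.
Their main theorem gives a condition on the attacks for local asymptotic stability of a continuously differentiable plant under quantized linear feedback with acknowledgements.
Their proof adapts from \cite{Liberzon2014} a pair of Lyapunov functions that are quadratic in the center and the size of the quantization region.
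Most of its work goes into a lemma that bounds the growth of these functions by perturbed rates, and the perturbations must then be made small.
We know of no other proof of this theorem.

In this note, we prove the same theorem by following the quantization region as a set.
We write down a sequence of radii $r_k$, which decays under the condition of \cite{Kato2022}, and show that the $k$th region lies in an ellipsoid of radius $r_k$.
The reason is simple.
Since the Lyapunov inequalities for the linearized plant are strict, the center of the region uses at most a fraction $1-\varepsilon$ of the radius.
By the choice of $r_0$, its half-width uses at most the remaining fraction $\varepsilon$.
This one inclusion keeps the linearization valid, prevents saturation, and gives convergence.

The ingredients have precedents.
Ellipsoids scaled along with a zoom variable appear in \cite{Brockett2000,Liberzon2003} and, for switched linear plants, in \cite{Wakaiki2014}.
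Scalar bounds with attack-dependent multipliers are used for linear plants in \cite{Wakaiki2020}, and we estimate $r_k$ by the same count as in \cite[Lemma~3.9]{Wakaiki2020} and \cite{Kato2022}.
Our division of the radius can also be read as a sublevel set of a max-type function, as in small-gain analysis \cite{Liberzon2014b}.
The nonlinearity is handled as in Lyapunov's indirect method \cite{Khalil2002}.
The control scheme and the stability condition belong to \cite{Kato2022}; our contribution is the proof.

Sections~\ref{sec:problem} and \ref{sec:control} recall the setting and the control scheme.
Section~\ref{sec:main} proves the stability theorem and draws from it a condition on the initial state.
A scalar example is solved in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.
The only lemma is proved in the Appendix.
Numbered results and proofs of \cite{Wakaiki2020,Kato2022} are those of the arXiv versions.

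We write $\Z_+ := \{0,1,2,\ldots\}$, $\|\cdot\|_\infty$ for the maximum norm, and $|\mathcal{I}|$ for the total length of a finite union of intervals $\mathcal{I}$.
For symmetric matrices, $P \prec Q$ (respectively, $P \preceq Q$) means that $Q-P$ is positive definite (respectively, semidefinite).

\section{Problem Formulation}
\label{sec:problem}

This section recalls the plant, the channel, and the attack model of \cite{Kato2022}.
The assumptions are numbered as they are there.

\subsection{Nonlinear Networked Control System}

The plant is
\begin{align}
  \dot{x}(t) = f(x(t),u(t)), \quad x(0) = x_0,
  \label{eq:plant}
\end{align}
with a continuously differentiable $f \colon \R^n \times \R^m \to \R^n$ such that $f(0,0)=0$.

\begin{assumption}
  \label{as:Lipschitz}
  For some $\varrho>0$ and $L \ge 0$, the bound $\|f(y,u)-f(z,u)\|_\infty \le L\|y-z\|_\infty$ holds whenever $u \in \R^m$ and $y,z \in \mathcal{D} := \{x : \|x\|_\infty < \varrho\}$.
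\end{assumption}

The state is sampled at the times $t_k := kT$, $k \in \Z_+$, where $T>0$, and we put $x_k := x(t_k)$.
Let $\theta_k := 1$ if an attack is active at $t_k$, so that the packet is lost, and $\theta_k := 0$ otherwise.
With a gain $K \in \R^{m\times n}$ and the quantized value $q_k$ of $x_k$, the input is
\begin{align}
  u(t) = u_k := (1-\theta_k)Kq_k, \quad t \in [t_k,t_{k+1}).
  \label{eq:control}
\end{align}
The solution of \eqref{eq:plant} from a point $x$ under a constant input $u$ is written $\phi(t,x,u)$, and $\phi_T(x,u)$ is its value at $t=T$.

\subsection{Data Rate Limitation}

Each packet carries one of $M^n$ symbols, where $M$ is a positive integer.

\begin{assumption}
  \label{as:rate}
  $M > \Lambda := \e^{LT}$.
\end{assumption}

\subsection{Frequency and Duration of DoS Attacks}

The $i$th attack is active on $[a_i,a_i+\tau_i]$, where $a_i,\tau_i \ge 0$.
Let $N(t)$ count the attacks with $a_i \le t$, and let $\mathcal{A}(t)$ be the set of times in $[0,t]$ at which some attack is active.
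We fix $\kappa_F,\rho_F,\kappa_D \ge 0$ and $\rho_D \in [0,1)$.

\begin{assumption}[DoS frequency]
  \label{as:frequency}
  For every $t \ge 0$, $N(t) \le \kappa_F + \rho_F t$.
\end{assumption}

\begin{assumption}[DoS duration]
  \label{as:duration}
  For every $t \ge 0$, $|\mathcal{A}(t)| \le \kappa_D + \rho_D t$.
\end{assumption}

Only intervals that start at time zero are constrained, so runs of lost packets need not have bounded length.

\section{Quantized Control via Linearization}
\label{sec:control}

We next recall how the gain and the quantizer are chosen in \cite{Kato2022}, and we put the two zooming rules into a common form.

\subsection{Linearized Dynamics}

Let $A$ and $B$ be the Jacobians of $f$ at $(0,0)$ with respect to $x$ and $u$.
Then
\begin{align}
  g(x,u) := f(x,u)-Ax-Bu = o(\|x\|_\infty+\|u\|_\infty)
  \label{eq:remainder}
\end{align}
as $(x,u) \to (0,0)$.
Without quantization, the sampled linearization in mode $\theta_k = p \in \{0,1\}$ has the transition matrix
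\begin{align*}
  \Phi_p := \e^{AT} + (1-p)\int_0^T \e^{As}\,\diff s\, BK.
\end{align*}
The gain $K$ is one that makes $\Phi_0$ Schur stable.

\subsection{Resilient Dynamic Quantizer}

The encoder and the decoder share the quantization region
\begin{align*}
  \mathcal{Q}_k := \{y \in \R^n : \|y-\xi_k\|_\infty \le E_k\},
\end{align*}
which is initially centered at $\xi_0 := 0$.

\begin{assumption}
  \label{as:initial}
  $\|x_0\|_\infty \le E_0$.
\end{assumption}

The region is divided into $M^n$ equal cubes, and $q_k$ is the center of a cube that contains $x_k$.
If $x_k \notin \mathcal{Q}_k$, the quantizer is said to \emph{saturate}.
Both sides know $\theta_k$ through an acknowledgement that is not attacked.
They set
\begin{align}
  (z_k,E_{k+1}) &:=
  \begin{cases}
    (q_k,\ \Lambda E_k/M) & \text{if $\theta_k=0$}, \\
    (\xi_k,\ \Lambda E_k) & \text{if $\theta_k=1$},
  \end{cases}
  \label{eq:E} \\
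  \xi_{k+1} &:= \phi_T(z_k,u_k).
  \label{eq:xi}
\end{align}
In either mode, we have $u_k = (1-\theta_k)Kz_k$, and $x_k \in \mathcal{Q}_k$ implies
\begin{align}
  z_k \in \mathcal{Q}_k, \quad \Lambda\|x_k-z_k\|_\infty \le E_{k+1}.
  \label{eq:z}
\end{align}

As in \cite{Kato2022}, locality refers to $E_0$ as well as to $x_0$.
To be precise, the origin is \emph{locally asymptotically stable} if for each $b>0$ there is $b_0>0$ with the following property.
Whenever $\|x_0\|_\infty \le E_0 \le b_0$ and the attacks obey Assumptions~\ref{as:frequency} and \ref{as:duration}, the closed loop is defined for all time without saturation, and $\|x(t)\|_\infty$, $\|\xi_k\|_\infty$, and $E_k$ stay below $b$ and tend to zero.

\section{Main Results}
\label{sec:main}

In this section, we first describe what happens over one sampling interval.
We then prove the stability theorem and record the bound on initial states that the proof provides.

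\subsection{Characterization of Mode-Dependent Ellipsoids}

The stability condition involves the following data.
Let $0<\varphi_0<1<\varphi_1$, $P_0,P_1 \succ 0$, and $\mu_0,\mu_1 \ge 1$ be any scalars and matrices with
\begin{align}
  \Phi_p^\T P_p \Phi_p \prec \varphi_p P_p, \quad
  P_{1-p} \preceq \mu_p P_p, \quad p \in \{0,1\},
  \label{eq:data}
\end{align}
and put
\begin{align}
  \nu_0 := \max\{\varphi_0,\Lambda^2/M^2\}, \quad
  \nu_1 := \max\{\varphi_1,\Lambda^2\}.
  \label{eq:nu}
\end{align}
By Assumption~\ref{as:rate}, $\nu_0<1<\nu_1$.

\begin{remark}
  \label{rem:data}
  In \cite{Kato2022}, the constants $\mu_p \ge 1$ are required to satisfy $W_{1-p} \le \mu_p W_p$, where $W_p(\xi,E) = \xi^\T P_p\xi + \eta_p E^2$ with sufficiently large weights $\eta_p$.
  Setting $E=0$ gives the second inequality in \eqref{eq:data}.
  The other data are the same as there.
  Hence every choice allowed in \cite{Kato2022} is allowed here.
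\end{remark}

Define the norms and ellipsoids
\begin{align*}
  |y|_p := (y^\T P_p y)^{1/2}, \quad
  \mathcal{B}_p(r) := \{y \in \R^n : |y|_p \le r\}.
\end{align*}
Multiplying $P_0$ and $P_1$ by the same small positive number does not affect \eqref{eq:data}.
We may therefore assume that, for all $y$ and $p$,
\begin{align}
  |y|_p \le \|y\|_\infty, \quad |y|_{1-p} \le \sqrt{\mu_p}\,|y|_p.
  \label{eq:norms}
\end{align}
The next lemma contains all that we need to know about the differential equation.

\begin{lemma}
  \label{lem:step}
  Under Assumption~\ref{as:Lipschitz}, there are $\varepsilon \in (0,1)$ and $C,\delta>0$ with $C\delta<\varrho$ for which the following holds.
  Let $p \in \{0,1\}$, $r \in [0,\delta]$, $x,z \in \mathcal{B}_p(r)$, and $u=(1-p)Kz$.
  Then the solutions from $x$ and $z$ exist on $[0,T]$, and
  \begin{align}
    \|\phi(t,x,u)\|_\infty &\le Cr, \quad t \in [0,T],
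    \label{eq:between} \\
    \|\phi_T(x,u)-\phi_T(z,u)\|_\infty &\le \Lambda\|x-z\|_\infty,
    \label{eq:spread} \\
    |\phi_T(z,u)|_p &\le (1-\varepsilon)\sqrt{\nu_p}\,r.
    \label{eq:center}
  \end{align}
\end{lemma}

\begin{IEEEproof}
  This is shown in the Appendix.
\end{IEEEproof}

\subsection{Stability Condition Under DoS Attacks}

We can now prove \cite[Theorem~1]{Kato2022}.
Put $\kappa_D^* := \kappa_D+\kappa_F T$, $\rho_D^* := \rho_D+\rho_F T$, and
\begin{align*}
  c &:= (\mu_0\mu_1)^{\kappa_F}(\nu_1/\nu_0)^{\kappa_D^*/T}, \\
  \omega &:= (\mu_0\mu_1)^{\rho_F T}\nu_0^{1-\rho_D^*}\nu_1^{\rho_D^*}.
\end{align*}

\begin{theorem}[Kato, Cetinkaya, and Ishii]
  \label{thm:stability}
  Let the plant \eqref{eq:plant} be controlled by \eqref{eq:control} with the quantizer \eqref{eq:E}, \eqref{eq:xi}, under Assumptions~\ref{as:Lipschitz}--\ref{as:initial}.
  The origin is locally asymptotically stable provided that the constants in \eqref{eq:data} and \eqref{eq:nu} satisfy
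  \begin{align}
    \rho_F T\ln(\mu_0\mu_1) + (1-\rho_D^*)\ln\nu_0 + \rho_D^*\ln\nu_1 < 0.
    \label{eq:stability}
  \end{align}
\end{theorem}

\begin{IEEEproof}
  Take $\varepsilon$, $C$, and $\delta$ from Lemma~\ref{lem:step}.
  Let $\sigma_k := \mu_{\theta_k}$ if $\theta_{k+1} \ne \theta_k$ and $\sigma_k := 1$ otherwise, and define
  \begin{align*}
    r_0 := E_0/\varepsilon, \quad
    r_{k+1} := \sqrt{\sigma_k\nu_{\theta_k}}\,r_k.
  \end{align*}
  Since $E_{k+1} \le \sqrt{\nu_{\theta_k}}\,E_k$ by \eqref{eq:E} and \eqref{eq:nu}, we have $E_k \le \varepsilon r_k$ for all $k$.

  We first bound $r_k$.
  The set $\mathcal{A}(t_k)$ consists of at most $N(t_k)$ disjoint intervals.
  One of length $\ell$ contains at most $\ell/T+1$ sampling times, and it causes at most one switch of $\theta$ in each direction.
  Hence $\sigma_0\cdots\sigma_{k-1} \le (\mu_0\mu_1)^{N(t_k)}$ and, by Assumptions~\ref{as:frequency} and \ref{as:duration},
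  \begin{align*}
    \chi_k := \sum_{j<k}\theta_j
    \le \frac{|\mathcal{A}(t_k)|}{T} + N(t_k)
    \le \frac{\kappa_D^*}{T} + \rho_D^* k.
  \end{align*}
  It follows that
  \begin{align}
    r_k^2 \le (\mu_0\mu_1)^{N(t_k)}\nu_0^k(\nu_1/\nu_0)^{\chi_k}r_0^2
    \le c\,\omega^k r_0^2.
    \label{eq:decay}
  \end{align}
  Condition \eqref{eq:stability} says that $\omega<1$.

  Now let $E_0 \le \varepsilon\delta/\sqrt{c}$, so that $r_k \le \delta$ for all $k$.
  We show by induction that the closed loop is defined up to time $t_k$ and
  \begin{align}
    x_k \in \mathcal{Q}_k \subset \mathcal{B}_{\theta_k}(r_k).
    \label{eq:inclusion}
  \end{align}
  For $k=0$, this follows from Assumption~\ref{as:initial}, \eqref{eq:norms}, and $E_0 \le r_0$.
  Suppose that it holds for $k$.
  By \eqref{eq:z}, Lemma~\ref{lem:step} applies to $x_k$ and $z_k$ with $p=\theta_k$ and $r=r_k$.
  Thus $x_{k+1}$ and $\xi_{k+1}$ are defined, and \eqref{eq:spread} and \eqref{eq:z} give
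  \begin{align*}
    \|x_{k+1}-\xi_{k+1}\|_\infty \le \Lambda\|x_k-z_k\|_\infty \le E_{k+1},
  \end{align*}
  that is, $x_{k+1} \in \mathcal{Q}_{k+1}$.
  For any $y \in \mathcal{Q}_{k+1}$, the triangle inequality, \eqref{eq:norms}, and \eqref{eq:center} give
  \begin{align}
    |y|_{\theta_{k+1}}
    &\le \sqrt{\sigma_k}\,|\xi_{k+1}|_{\theta_k} + E_{k+1} \nonumber \\
    &\le (1-\varepsilon)r_{k+1} + \varepsilon r_{k+1} = r_{k+1}.
    \label{eq:key}
  \end{align}
  This proves \eqref{eq:inclusion} for $k+1$.

  In particular, the quantizer never saturates, $|\xi_k|_{\theta_k}$ and $E_k$ are at most $r_k$, and $\|x(t)\|_\infty \le Cr_k$ on $[t_k,t_{k+1}]$ by \eqref{eq:between}.
  Since $r_k \le \sqrt{c}\,\omega^{k/2}E_0/\varepsilon$ by \eqref{eq:decay}, both stability and convergence follow.
\end{IEEEproof}

The radii $r_k$ serve only in the analysis.
The encoder and the decoder never compute them, so it does no harm that $\sigma_k$ depends on the future value $\theta_{k+1}$.

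\begin{remark}
  We compare the argument with that of \cite{Kato2022}.
  The count behind \eqref{eq:decay} is common to both.
  Lemma~\ref{lem:step} rests on the same elementary estimates as Lemmas~1 and 2 and Section~III-C there.
  The saving is the whole of \cite[Lemma~3]{Kato2022}, together with the functions $W_p$ and their upper and lower bounds.
  That lemma expands the quadratic forms separately in the two modes and splits a cross term by Young's inequality.
  It yields rates $\omega_p \ge \nu_p$ that depend on the size of the nonlinearity, the parameter in Young's inequality, and the weight $\eta_0$.
  These three must then be tuned to bring $\omega_p$ close to $\nu_p$.
  Here, \eqref{eq:key} replaces all of these steps.
  No cross term arises because the norms are not squared, and no limit is needed because the strict inequality in \eqref{eq:data} leaves room for both the nonlinearity and the quantization error.
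\end{remark}

\subsection{Convergence Condition on Initial States}

The proof also tells how small $E_0$ should be and how fast the state converges.

\begin{theorem}
  \label{thm:convergence}
  Let the hypotheses of Theorem~\ref{thm:stability} hold, including \eqref{eq:stability}, and let $\varepsilon$, $C$, and $\delta$ be as in Lemma~\ref{lem:step}.
  If
  \begin{align}
    E_0 \le (\mu_0\mu_1)^{-\kappa_F/2}
    \left(\frac{\nu_0}{\nu_1}\right)^{\kappa_D^*/(2T)}\varepsilon\delta,
    \label{eq:convergence}
  \end{align}
  then the quantizer never saturates and, for all $k \in \Z_+$ and $t \in [t_k,t_{k+1}]$,
  \begin{align*}
    \|x(t)\|_\infty \le \frac{C\sqrt{c}}{\varepsilon}\,\omega^{k/2}E_0 \le C\delta < \varrho.
  \end{align*}
\end{theorem}

\begin{IEEEproof}
  Inequality \eqref{eq:convergence} is the condition $E_0 \le \varepsilon\delta/\sqrt{c}$ of the preceding proof, whose last paragraph gives the conclusion.
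\end{IEEEproof}

\begin{remark}
  The constants $\varepsilon$, $C$, and $\delta$ do not depend on the attacks.
  The estimate \eqref{eq:convergence} has the form of \cite[Theorem~2]{Kato2022}, with the unperturbed rates $\nu_p$ in place of $\omega_p$ and with $\varepsilon\delta$ in place of the constant $\delta^*$ used there.
  These constants come from different constructions, and we do not claim that either estimate is numerically larger.
\end{remark}

\section{Analytical Example}
\label{sec:example}

We illustrate the condition on a plant for which the trajectories can be found by hand.
This section is not used in the proofs.

Take the scalar plant $\dot{x}=x+u$, so that $L=1$ and $\Lambda=\e^T$, and let $M>\Lambda$.
The gain $K=-\Lambda/(\Lambda-1)$ gives $\Phi_0=0$ and $\Phi_1=\Lambda$.
Then \eqref{eq:data} holds with $P_0=P_1=\mu_0=\mu_1=1$, $\varphi_0=\Lambda^2/M^2$, and any $\varphi_1>\Lambda^2$.
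With $\varphi_1$ close to $\Lambda^2$, Theorem~\ref{thm:stability} gives stability whenever
\begin{align}
  \Lambda < M^{1-\rho_D^*}.
  \label{eq:scalar}
\end{align}
This is a trade-off between data rate and attack level of the kind found for linear plants in \cite{Feng2018}.

To see what happens beyond this threshold, let $\rho \in (0,1)$ satisfy $\Lambda>M^{1-\rho}$.
Launch an attack of length zero at each $t_k$, $k \ge 1$, for which $\lfloor\rho k\rfloor>\lfloor\rho(k-1)\rfloor$.
Assumptions~\ref{as:frequency} and \ref{as:duration} hold with $\rho_F=\rho/T$ and $\kappa_F=\kappa_D=\rho_D=0$.
Thus $\rho_D^*=\rho$, and $\chi_k \ge \rho k-2$.
Start from $x_0=E_0>0$.
By induction, $\xi_k=0$ and the state remains at the right endpoint of $\mathcal{Q}_k$, so
\begin{align*}
  x_k = E_k = \Lambda^k M^{\chi_k-k}E_0
  \ge \frac{E_0}{M^2}\left(\frac{\Lambda}{M^{1-\rho}}\right)^k \to \infty.
\end{align*}
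For this closed loop, the threshold on $\rho_D^*$ given by \eqref{eq:scalar} therefore cannot be raised.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the local stability theorem of \cite{Kato2022}, with its assumptions and its condition on the attacks unchanged.
The proof encloses the quantization region in an ellipsoid of explicit radius and propagates the enclosure by the triangle inequality.
It also gives an exponential bound and an estimate of the region of attraction.
We have not optimized the constants in that estimate, and doing so for particular plants remains to be studied.

\appendix[Proof of Lemma~\ref{lem:step}]

We use Gronwall's inequality in the following form \cite{Khalil2002}: a continuous function with $v(t) \le a+L\int_0^t v(s)\,\diff s$ on an interval starting at zero satisfies $v(t) \le a\e^{Lt}$ there.
The symbols $O(r)$ and $o(r)$ refer to $r \to 0$ and are uniform in $p$, $x$, $z$, and $t \in [0,T]$.

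The vectors $x$ and $u$ are $O(r)$, and so is $f(0,u)$ by \eqref{eq:remainder}.
Assumption~\ref{as:Lipschitz} gives $\|f(y,u)\|_\infty \le L\|y\|_\infty+\|f(0,u)\|_\infty$ for $y \in \mathcal{D}$.
By Gronwall's inequality, there is thus a constant $C>0$ such that, for small $r$,
\begin{align*}
  \|\phi(t,x,u)\|_\infty \le \Lambda\bigl(\|x\|_\infty+T\|f(0,u)\|_\infty\bigr) \le Cr
\end{align*}
as long as $t \le T$ and the solution has stayed in $\mathcal{D}$.
When $Cr<\varrho$, the solution starts in $\mathcal{D}$ and cannot reach its boundary.
Hence it exists on $[0,T]$ and satisfies \eqref{eq:between}.
The same is true of the solution from $z$, and Gronwall's inequality for the difference of the two solutions gives \eqref{eq:spread}.

Finally, variation of constants, \eqref{eq:remainder}, and \eqref{eq:between} yield
\begin{align*}
  \phi_T(z,u)-\Phi_p z
  = \int_0^T \e^{A(T-s)}g(\phi(s,z,u),u)\,\diff s = o(r).
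\end{align*}
By \eqref{eq:data}, the operator norm of $\Phi_p$ for $|\cdot|_p$ is strictly less than $\sqrt{\varphi_p} \le \sqrt{\nu_p}$.
Choose $\varepsilon \in (0,1)$ so that it is still strictly less than $(1-\varepsilon)\sqrt{\nu_p}$ for both $p$.
Then \eqref{eq:center} holds for small $r$, and any sufficiently small $\delta>0$ has the required properties.
\hfill \IEEEQEDhere

\begin{thebibliography}{99}

\bibitem{DePersis2015}
C.~De~Persis and P.~Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol.~60, pp.~2930--2944, 2015.

\bibitem{DePersis2016}
C.~De~Persis and P.~Tesi, ``Networked control of nonlinear systems under Denial-of-Service,'' \emph{Syst. Control Lett.}, vol.~96, pp.~124--131, 2016.

\bibitem{Brockett2000}
R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, pp.~1279--1289, 2000.

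\bibitem{Liberzon2003}
D.~Liberzon, ``Hybrid feedback stabilization of systems with quantized signals,'' \emph{Automatica}, vol.~39, pp.~1543--1554, 2003.

\bibitem{Liberzon2005}
D.~Liberzon and J.~P. Hespanha, ``Stabilization of nonlinear systems with limited information feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~50, pp.~910--915, 2005.

\bibitem{Wakaiki2020}
M.~Wakaiki, A.~Cetinkaya, and H.~Ishii, ``Stabilization of networked control systems under DoS attacks and output quantization,'' \emph{IEEE Trans. Autom. Control}, vol.~65, pp.~3560--3575, 2020; arXiv:1709.08149.

\bibitem{Feng2018}
S.~Feng, A.~Cetinkaya, H.~Ishii, P.~Tesi, and C.~De~Persis, ``Data rates for stabilizing control under Denial-of-Service attacks,'' arXiv:1809.04892, 2018.

\bibitem{Shi2021}
M.~Shi, S.~Feng, and H.~Ishii, ``Quantized state feedback stabilization of nonlinear systems under Denial-of-Service,'' arXiv:2104.04333, 2021.

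\bibitem{Kato2022}
R.~Kato, A.~Cetinkaya, and H.~Ishii, ``Linearization-based quantized stabilization of nonlinear systems under DoS attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~6826--6833, 2022; arXiv:2012.06273.

\bibitem{Liberzon2014}
D.~Liberzon, ``Finite data-rate feedback stabilization of switched and hybrid linear systems,'' \emph{Automatica}, vol.~50, pp.~409--420, 2014.

\bibitem{Wakaiki2014}
M.~Wakaiki and Y.~Yamamoto, ``Quantized output feedback stabilization of switched linear systems,'' arXiv:1403.4670, 2014.

\bibitem{Liberzon2014b}
D.~Liberzon, D.~Ne\v{s}i\'{c}, and A.~R. Teel, ``Lyapunov-based small-gain theorems for hybrid systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, pp.~1395--1410, 2014.

\bibitem{Khalil2002}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
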